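\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\hES}{\widehat{\mathrm{ES}}{}}
\newcommand{\hL}{\widehat L}
\newcommand{\hU}{\widehat U}

\begin{document}

\title{Distribution-Free Inference in Difference-in-Differences with Dependent Treated Units:\\ How Many Controls Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study Difference-in-Differences (DID) when the errors of the $N_1$ treated units may be arbitrarily dependent. Alvarez and Ferman use expected shortfall bounds to obtain asymptotic validity for fixed $N_1$ and a fixed error distribution. We ask when critical values computed from the $N_0$ controls can instead give coverage $1-\tau$ in finite samples, for every absolutely continuous error distribution with a finite mean. We assume that $\tau<1/e$, that errors have a common marginal distribution, that each treated error is independent of the controls, and that each control depends on fewer than $D$ others. With independent controls, we give a closed-form interval that has this guarantee whenever $2\le N_1\le\tau(N_0+1)$ and that converges to the expected shortfall bounds. When $N_1\to\infty$ and $N_1D/N_0\to\rho$, we prove a lower bound on the limiting length of non-randomized intervals and attain it under a tail condition. The optimal length is the one for a known error distribution, at level $\tau$ if $\rho\le\tau$ and at the stricter level $\rho\log(e\tau/\rho)$ if $\tau<\rho<e\tau$. If $\rho>e\tau$, every valid interval based on the controls is unbounded with non-vanishing probability.
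\end{abstract}

\section{Introduction}

When few units are treated, inference in Difference-in-Differences (DID) usually borrows the distribution of the errors from the control units. Papers that develop or examine this idea include \cite{CT}, \cite{FP}, and \cite{MW}; see \cite{AFW} for a survey. The usual justification holds the number of treated units $N_1$ and the error distribution fixed, and lets the number of controls $N_0$ grow. It does not say how many controls are enough.

We take up this question in the setting of \cite{AF} (henceforth AF), where treated units may be spatially correlated in an unknown way. Their Method 1 leaves this dependence unrestricted. It bounds the quantiles of the average treated error by the smaller of a union bound and an expected shortfall (ES) bound, both estimated from the controls. The ES bound does not involve $N_1$, which suggests that the method could be extended to any number of treated units. However, it is the mean of a tail, and a mean cannot be bounded from a sample without restrictions on the distribution \citep{BS}. This suggests that a guarantee that is uniform over error distributions must come with longer intervals unless $N_1/N_0$ is negligible. We show that neither suggestion is right, and we locate the boundary between them.

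We consider intervals whose critical values are functions of the control outcomes, as in AF. We require coverage $1-\tau$, with $\tau<1/e$, in finite samples and for every absolutely continuous error distribution with a finite mean. Our setting is narrower than that of AF in three respects. Errors have a common marginal distribution, each treated error is independent of the controls, and the dependence among controls is described by an unobserved graph in which each unit has fewer than $D$ neighbors.

We first consider independent controls. We add a simple outlier check to the ES bounds, and show that the interval based on $m$ observations in each tail fails to cover with probability at most
\[
\frac{\max\{2m,\,N_1\}}{N_0+1}.
\]
The term $2m$ corresponds to the nominal level. The term $N_1$ reflects the chance that some treated error is far more extreme than anything seen among the controls. Because the bound is the maximum of the two terms and not their sum, the second risk requires no adjustment of the level as long as $N_1\le\tau(N_0+1)$. The interval is always bounded, and it converges to the ES bounds. The condition on $N_0$ is essentially necessary. At the 5\% level, and for $2\le N_1\le10^7$, a valid interval that is always bounded exists if and only if $N_0\ge20N_1-1$. At that sample size, the worst-case rejection rate of Method 1 is at least 9.99\%.

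We then allow for dependent controls and for intervals that are sometimes unbounded. Suppose that $N_1\to\infty$ and $N_1D/N_0\to\rho$. We show that not knowing the error distribution has the same effect on the optimal limiting length as replacing $\tau$ by
\begin{equation}\label{eq:taustar}
\tau^*(\rho)=\begin{cases}\tau&\text{if }0\le\rho\le\tau,\\ \rho\log(e\tau/\rho)&\text{if }\tau<\rho<e\tau.\end{cases}
\end{equation}
The lower bound applies to every non-randomized interval of the form above, at every error distribution. A single procedure attains it at all distributions that satisfy a tail condition. For $\rho>e\tau$, a valid interval must be unbounded with non-vanishing probability, even if the errors happen to be independent and normal.

Our results relate to three literatures. The first bounds the quantiles of a sum with \emph{known} marginals \citep{Makarov,EP,WPY,BLLW,LT}. We take from it the use of truncated linear functions to bound tail probabilities, and the fact that ES bounds are sharp for sums with many terms \citep{PR,WW}. The second is conformal prediction \citep{VGS}. Conformal intervals for sums and means are available when test and calibration observations are jointly exchangeable, individually or in groups \citep{LTD,LZ}, which rules out unrestricted dependence among the treated units. The Bonferroni correction allows for such dependence, but its length diverges with $N_1$ when errors are unbounded. Our first proof averages conformal e-values, a technique due to \cite{VW} and \cite{VovkE}; see also \cite{GBJ}. The third literature concerns impossible inference \citep{BS,BM}. Our lower bounds use its device of hiding a small mass far in the tail. A factor $e$ with the same origin as ours appears in the comparison of iid and exchangeable prediction by \cite{VovkR}. To our knowledge, the finite-sample bound above and the frontier \eqref{eq:taustar} are new.

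\section{Setting}\label{sec:setting}

Let $\mathcal I_1$ and $\mathcal I_0$ index the $N_1$ treated and $N_0$ control units. Treatment starts on a common date, untreated potential outcomes are $Y_{st}(0)=\theta_s+\gamma_t+\eta_{st}$, and treatment effects are fixed parameters. Let $\Delta_s$ be the post-pre difference in the average outcome of unit $s$, and let $X_s$ be the same difference for its untreated potential outcomes. Thus $X_s$ is the error $W_s$ of AF plus a constant that is common to all units. We observe $\Delta_s=X_s$ for the controls and $\Delta_s=\alpha_s+X_s$ for the treated, where $\alpha_s$ is the average effect on unit $s$.

Write $\bar\Delta$ and $\bar X$ for averages over $\mathcal I_1$. The average effect on the treated is $\alpha=\bar\Delta-\bar X$. We consider confidence intervals $[\bar\Delta-\hU,\bar\Delta-\hL]$, where $\hL\le\hU$ are measurable functions of $(X_j)_{j\in\mathcal I_0}$. We allow $\hL=-\infty$ and $\hU=\infty$. Such an interval covers $\alpha$ exactly when $\bar X\in[\hL,\hU]$, so we work with $[\hL,\hU]$ and call it a \emph{control-based interval}.

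\begin{assumption}\label{as:model}
(i) All $X_s$, $s\in\mathcal I_1\cup\mathcal I_0$, have the same distribution $F$, which is absolutely continuous and has a finite mean; (ii) there is a graph on $\mathcal I_0$ with degrees at most $D-1$ such that the $X_j$ in any two disjoint sets of controls with no edge between them form independent vectors; and (iii) for each $s\in\mathcal I_1$, $X_s$ is independent of $(X_j)_{j\in\mathcal I_0}$.
\end{assumption}

The researcher knows the integer $D$, but knows neither $F$ nor the graph. Independent controls correspond to $D=1$, and unobserved independent clusters of at most $D$ controls are another example. We call $G=N_0/D$ the effective number of controls. Part (iii) restricts the treated units one at a time. Their joint distribution is arbitrary, and may vary with the controls.

Let $\mathcal P_D$ be the set of joint distributions that satisfy Assumption \ref{as:model}. The \emph{size} of an interval over $\mathcal P_D$ is $\sup_{\PP\in\mathcal P_D}\PP(\bar X\notin[\hL,\hU])$. We fix $\tau\in(0,1/e)$ throughout, and call an interval \emph{valid} if its size is at most $\tau$. We write $\PP_F$ for probabilities when the controls are iid with distribution $F$.

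Let $Q$ be the quantile function of $F$. For $u\in(0,1)$, define
\[
\ES^+(u)=\frac1u\int_{1-u}^1Q(v)\,dv,\qquad \ES^-(u)=\frac1u\int_0^uQ(v)\,dv,
\]
\[
\ell_F(u)=\inf_{0<v<u}\left\{\ES^+(v)-\ES^-(u-v)\right\}.
\]
Hats denote the versions of $F$, $Q$, and $\ES^\pm$ computed from the empirical distribution of the controls, whose order statistics are $X_{(1)}\le\dots\le X_{(N_0)}$.

\section{Inference with plug-in bounds}\label{sec:plugin}

We begin by recalling what is known. For any dependence among the treated units, $\PP(\bar X>\ES^+(v))\le v$ and $\PP(\bar X<\ES^-(v))\le v$. A researcher who knew $F$ could therefore obtain level $u$ with a length arbitrarily close to $\ell_F(u)$, for any $N_1$. If $F$ is symmetric and unimodal, then $\ES^+(v)=\int_0^1Q(1-vw)\,dw$ is convex on $(0,1/2]$. In this case equal tails are optimal, and $\ell_F(u)=\ES^+(u/2)-\ES^-(u/2)$ for $u\le1/2$.

In our notation, and up to the rounding of $\tau N_0/2$ in the ES terms, the homoskedastic version of Method 1 sets
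\[
\hU=\min\left\{\widehat Q\left(1-\tfrac{\tau}{2N_1}\right),\hES^+\left(\tfrac\tau2\right)\right\},\qquad
\hL=\max\left\{\widehat Q\left(\tfrac{\tau}{2N_1}\right),\hES^-\left(\tfrac\tau2\right)\right\}.
\]
AF show that its rejection rate is asymptotically at most $\tau$ when $F$ and $N_1$ are fixed and the controls are weakly dependent. This interval never leaves the range of the controls, which limits the guarantee it can have in finite samples.

\begin{proposition}\label{prop:plugin}
Any control-based interval with $X_{(1)}\le\hL$ and $\hU\le X_{(N_0)}$ has size over $\mathcal P_1$ of at least
\[
\frac{2N_1}{N_0+1}\left[1-\left(1-\frac1{2N_1}\right)^{N_0+1}\right].
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:plugin}.
\end{proof}

When $N_1=\tau(N_0+1)$, this is at least $2\tau(1-e^{-1/(2\tau)})$, which is about twice the nominal level.

\section{Inference with independent controls}\label{sec:independent}

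\subsection{Case with $N_1\le\tau(N_0+1)$: finite-sample validity at no asymptotic cost}

Algorithm \ref{alg:exact} first checks whether a single control is large relative to the total mass of either tail. If not, it reports the empirical ES bound with a small correction. Otherwise, it reports a value beyond the most extreme control. The interval is always bounded, and it is equivariant to changes of location and scale.

\begin{algorithm}[h]
Take an integer $m$ with $1\le m\le N_0/2$, and set $b=X_{(N_0+1-m)}$ and $a=X_{(m+1)}$\;
Compute the total excess in each tail and the largest excess,
\[
S^+=\sum_{j\in\mathcal I_0}(X_j-b)_+,\quad S^-=\sum_{j\in\mathcal I_0}(a-X_j)_+,\quad y=\max\{X_{(N_0)}-b,\ a-X_{(1)}\},
\]
and say that the check is passed if $3y\le\min\{S^+,S^-\}$\;
Set $\hU=b+(S^++y)/m$ if the check is passed, and $\hU=b+y+2y/m$ otherwise\;
Repeat steps 1--3 with $(-X_j)_{j\in\mathcal I_0}$, and let $\hL$ be minus the result.
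\caption{ES bounds with an outlier check}\label{alg:exact}
\end{algorithm}

\begin{proposition}\label{prop:exact}
(i) The interval of Algorithm \ref{alg:exact} has size over $\mathcal P_1$ of at most
\[
\frac{\max\{2m,N_1\}}{N_0+1}.
\]
In particular, with $m=\lfloor\tau(N_0+1)/2\rfloor$, it is valid whenever $\max\{N_1,2\}\le\tau(N_0+1)$.

(ii) With this choice of $m$, and for every $F$ as in Assumption \ref{as:model}(i), $\hU\to\ES^+(\tau/2)$ and $\hL\to\ES^-(\tau/2)$ in $\PP_F$-probability as $N_0\to\infty$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The interval does not depend on $N_1$, so part (ii) holds however $N_1$ grows. To see why a maximum appears in part (i), suppose that $F$ puts a small mass very far in the tail. This creates a chance that a treated unit draws an outlier and moves $\bar X$ out of the interval. It also creates a chance that a control draws one. In that event the check fails, and the interval becomes so wide that ordinary errors cannot cause a rejection. To first order, a mass $p$ adds $N_1p$ to the rejection rate and removes $\tau N_0p$ from it. The second effect offsets the first when $N_1\le\tau N_0$.

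\subsection{Case with fewer controls: no bounded interval}

The next result shows that the requirement on $N_0$ cannot be relaxed in any material way. We state it for general $D$.

\begin{proposition}\label{prop:bounded}
Let $g=\lceil N_0/D\rceil$. Any control-based interval with $\hU<\infty$ for all data has size over $\mathcal P_D$ of at least
\[
\frac{N_1}{g+1}\left[1-\left(1-\frac1{N_1}\right)^{g+1}\right].
\]
This remains true if $F$ is required to have bounded support and the vector of treated errors is required to be independent of the controls.
\end{proposition}
\begin{proof}
See Appendix \ref{app:bounded}.
\end{proof}

With $D=1$ and $r=N_1/(N_0+1)$, the bound is at least $r(1-e^{-1/r})$. This function is increasing, and it exceeds $0.05$ at $r=0.05(1+5\times10^{-9})$. Hence, for $\tau=0.05$ and $2\le N_1\le10^7$, a valid control-based interval that is always bounded exists if and only if $N_0\ge20N_1-1$. Algorithm \ref{alg:exact} is valid in all of these cases.

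\section{Setting with spatially correlated controls: the optimal length}\label{sec:frontier}

We now allow for any $D$, and for intervals that are unbounded in some samples. We consider sequences of designs that satisfy the following condition, where $D$ may vary along the sequence.

\begin{assumption}\label{as:rho}
$N_1\to\infty$ and $N_1/G=N_1D/N_0\to\rho\in[0,\infty)$.
\end{assumption}

Note that this implies $G\to\infty$. Our main result describes what can be attained for each $\rho\ne e\tau$.

\begin{proposition}\label{prop:frontier}
Suppose Assumption \ref{as:rho} holds, and let $\tau^*=\tau^*(\rho)$ be given by \eqref{eq:taustar}. Let $F$ be absolutely continuous with a finite mean.
\begin{enumerate}
\item[(i)] If $\rho<e\tau$, then every sequence of control-based intervals that are valid over $\mathcal P_D$ satisfies
\[
\limsup\ \PP_F\left(\hU-\hL\le\ell\right)<1\qquad\text{for every }\ell<\ell_F(\tau^*).
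\]
\item[(ii)] If $\rho<e\tau$, there is a sequence of control-based intervals, each valid over $\mathcal P_D$ and not depending on $F$, with the following property. Whenever
\begin{equation}\label{eq:tail}
N_0\,\PP_F\left(|X_j|>\frac{G}{2\log G}\right)\to0,
\end{equation}
we have $\PP(\hU-\hL\le\ell)\to1$ for every $\ell>\ell_F(\tau^*)$, along any sequence of distributions $\PP\in\mathcal P_D$ with marginal $F$. If $\rho<\tau$, these intervals can be taken to be bounded for all data, from some point of the sequence on.
\item[(iii)] If $\rho>e\tau$, then every sequence of control-based intervals that are valid over $\mathcal P_D$ satisfies
\[
\limsup\ \PP_F\left(\hU<\infty\right)\le\frac{e\tau}{\min\{\rho,1\}}<1.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower} for parts (i) and (iii), and Appendix \ref{app:upper} for part (ii).
\end{proof}

Condition \eqref{eq:tail} is needed only for the length, and not for validity. By Markov's inequality, it holds if $D$ is bounded and $F$ has a finite moment of some order above one. It also holds if $D\le N_1$ and $F$ has a finite moment of some order above two.

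\subsection{The lower bound: two ways to miss the interval}

Suppose that an interval is as short as the ES bounds at level $u$. The treated errors can then be coupled so that $\bar X$ misses it with probability close to $u$. Now add to $F$ a mass $\lambda/G$ far in the upper tail. Among the controls, we let these outliers arrive in blocks of $D$, so that none is seen with probability close to $e^{-\lambda}$. Among the treated, we let them arrive one at a time, and only on occasions when $\bar X$ is not already being sent to a tail. They then produce further misses with probability close to $\rho\lambda$. Validity therefore requires $\psi(u,\rho)\le\tau$, where
\begin{equation}\label{eq:psi}
\psi(u,\rho)=\max_{\lambda\ge0}e^{-\lambda}(u+\rho\lambda)=\begin{cases}u&\text{if }\rho\le u,\\ \rho\,e^{u/\rho-1}&\text{if }\rho>u.\end{cases}
\end{equation}
The function $\psi$ is continuous and strictly increasing in $u$. For $\rho<e\tau$, the solution of $\psi(u,\rho)=\tau$ is $\tau^*(\rho)$.

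Parts (i) and (iii) evaluate the interval at \emph{independent} controls. A researcher who wants protection against dependence of degree $D$ pays for it even when there is none, so the data cannot be used to adapt to $D$.

\subsection{The upper bound: an interval that attains the frontier}

Algorithm \ref{alg:frontier} shows that the example above is the worst case. Its inputs are a level $u\in(0,1)$, a cap $B>0$, and a tolerance $\delta\in(0,1]$ with $\delta^4G>2$. Its purpose is to establish sharpness. We have not tuned it for small samples, and the cap makes it depend on the units of measurement.

\begin{algorithm}[h]
Set $R=X_{(N_0)}-X_{(1)}$, $\kappa=(1+\delta)^2$, and $c=2B/(\delta^4G)$\;
If $R\le B$, report $[L_v,U_v]$ for the smallest $v\in(0,u)$ that minimizes $U_v-L_v$, where
\[
U_v=\hES^+\left(\frac v\kappa\right)+\frac cv,\qquad L_v=\hES^-\left(\frac{u-v}\kappa\right)-\frac c{u-v}
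\]
are widened ES bounds\;
If $R>B$, report $\mathbb R$ in version (a), or $[X_{(1)}-R,\ X_{(N_0)}+R]$ in version (b).
\caption{ES bounds with dependent controls}\label{alg:frontier}
\end{algorithm}

The minimum in step 2 exists because $U_v-L_v$ is continuous and diverges at both ends of $(0,u)$.

\begin{proposition}\label{prop:dependent}
For every $B>0$, the size over $\mathcal P_D$ of Algorithm \ref{alg:frontier} is at most $\psi(u,N_1/G)+16\delta$ in version (a), and at most $\max\{u,N_1/G\}+16\delta$ in version (b).
\end{proposition}
\begin{proof}
See Appendix \ref{app:dependent}.
\end{proof}

\subsection{Summary}

With at least $1/\tau$ effective controls per treated unit, validity for all error distributions has no asymptotic cost. Between $1/\tau$ and $1/(e\tau)$ it has a cost, given exactly by \eqref{eq:taustar}. Below $1/(e\tau)$ it is incompatible with control-based intervals that are bounded with probability approaching one. The following remarks discuss the scope of the lower bounds.

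\begin{remark}[Using the treated outcomes]
AF note that their methods yield prediction intervals for $\alpha$ when treatment effects are stochastic and arbitrarily dependent on the errors. Under that requirement, restricting attention to control-based intervals loses nothing. Let $I(d,x)$ be any such prediction interval, as a function of the treated outcomes $d$ and the control outcomes $x$. Fix $d$, and consider the effects $\alpha_s=d_s-X_s$. Validity of $I$ implies that $\bar d-I(d,\cdot)$ is a valid control-based interval, so our lower bounds apply at every $d$. If coverage is required only for fixed effects, an interval could instead widen when the treated outcomes are dispersed. We make no claim about such intervals.
\end{remark}

\begin{remark}[The couplings in the lower bound]
In the proof of Proposition \ref{prop:frontier}(i), the controls determine how the treated errors split their probability between the two tails. This is needed only for intervals whose position stays random in the limit. If $\hL$ and $\hU$ converge in probability to constants, we can apply the same rule to a slight enlargement of the limiting interval. The split is then fixed, and the whole vector of treated errors is independent of the controls. Part (i) does not cover intervals that use external randomization.
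\end{remark}

\begin{remark}[Positive dependence]
Method 2 of AF assumes a form of positive dependence that includes independence. This barely moves the thresholds for impossibility. With independent treated errors, the proof of Proposition \ref{prop:bounded} gives the bound $N_1/(N_1+g)$. In the proof of Proposition \ref{prop:frontier}(iii), taking $p=1/G$ and independent treated errors replaces $\min\{\rho,1\}$ by $1-e^{-\rho}$. At the 5\% level, the resulting threshold for $\rho$ is about $0.146$, compared with $e\tau\approx0.136$.
\end{remark}

\begin{remark}[The factor $D$]
If controls may form clusters as large as the treated group, so that $D=N_1$, then a number of controls of order $N_1^2/\tau$ is needed. This is because the dependence among controls may differ from that among the treated. Suppose instead that the controls form $g$ unlabeled clusters of size $N_1$, exchangeable with the treated cluster. The mean of the $kN_1$ largest controls is at least the $k$-th largest cluster mean, so $\bar X$ exceeds it with probability at most $k/(g+1)$. A number of controls of order $N_1/\tau$ is then enough.
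\end{remark}

\section{Numerical Illustration}

Table \ref{tab:frontier} evaluates Proposition \ref{prop:frontier} for standard normal errors and $\tau=0.05$. Going from twenty to ten effective controls per treated unit lengthens the optimal interval by only 8\%. The length then diverges as this ratio falls to $1/(e\tau)\approx7.36$.

\begin{table}[h]
\centering
\caption{Optimal limiting 95\% intervals, standard normal errors}\label{tab:frontier}
\begin{tabular}{lccccc}
\toprule
Effective controls per treated unit, $1/\rho$ & $\ge20$ & 15 & 10 & 8 & $\le7.35$\\
\midrule
Equivalent level, $\tau^*$ & 0.050 & 0.047 & 0.031 & 0.010 & --\\
Half-length, $\ell_F(\tau^*)/2$ & 2.34 & 2.36 & 2.52 & 2.88 & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

These thresholds are within reach of actual designs. The application in AF has $N_1=14$ and $N_0=485$. We use only these dimensions, since the application also involves heteroskedasticity. With independent controls, Algorithm \ref{alg:exact} with $m=12$ has size at most $24/486\approx4.94\%$, while Method 1 has size at least $5.76\%$. If pairs of controls may be arbitrarily dependent ($D=2$), Proposition \ref{prop:bounded} shows that every control-based interval that is always bounded has size above $5.7\%$.

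\section{Conclusion}

Under Assumption \ref{as:model}, the ES bounds of AF can be made valid in finite samples and for all error distributions, with no increase in their limiting length, while the treated units number up to a fraction $\tau$ of the effective controls. For control-based intervals this fraction cannot be increased, and \eqref{eq:taustar} gives the cost of exceeding it. The lower bounds carry over to any larger model, including models with heteroskedasticity or with dependence between treated and control units. We have not extended the matching procedures to those cases.

\appendix

\section{Proof of results in the main text}

Throughout, we write $n=N_1$ and $N=N_0$, and number the treated units $s=1,\dots,n$. Two of the proofs use the following coupling. Let $V$ be uniform on $(0,1)$, and let $V_s$ be the fractional part of $V+s/n$. Each $V_s$ is uniform. Exactly one of them lies in $[1-1/n,1)$, so $V^*=\max_sV_s$ is uniform on that interval.

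\subsection{Proof of Proposition \ref{prop:plugin}}\label{app:plugin}

Fix $K>0$, and let $\sigma$ be a fair random sign independent of $V$. Set $X_s=\sigma e^{KV_s}$ for the treated units. Let the controls be iid with the same marginal distribution, independently of $(\sigma,V)$.

If $\sigma=1$, then $\bar X\ge e^{KV^*}/n$. Given $V^*$, each control lies below this value with probability $\frac12+\frac12(V^*-K^{-1}\log n)_+$. If they all do, then $\bar X>\hU$. The case $\sigma=-1$ is symmetric. Letting $K\to\infty$, the size is at least
\[
n\int_{1-1/n}^1\left(\frac{1+v}2\right)^Ndv=\frac{2n}{N+1}\left[1-\left(1-\frac1{2n}\right)^{N+1}\right].\tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:exact}}\label{app:exact}

\emph{Step 1: reduction to one treated unit.} The controls are almost surely distinct, so $y>0$. Given the controls, define
\[
\omega^+(x)=\begin{cases}\min\left\{n,\ \dfrac{m(x-b)_+}{S^++y}\right\}&\text{if the check is passed},\\[3ex] \min\left\{n,\ \dfrac{m(x-b-y)_+}{2y}\right\}&\text{otherwise}.\end{cases}
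\]
In both cases $\omega^+(x)=\min\{n,(x-w)_+/(\hU-w)\}$ for some $w$ with $b\le w<\hU$. If $\bar X>\hU$, then $\sum_s(X_s-w)_+/(\hU-w)>n$. Truncating the terms at $n$ leaves the sum at least $n$, so
\[
\mathbf 1\{\bar X>\hU\}\le\frac1n\sum_{s=1}^n\omega^+(X_s).
\]
Define $\omega^-$ in the same way after changing all signs, and let $\omega=\omega^++\omega^-$. Then $\PP(\bar X\notin[\hL,\hU])\le n^{-1}\sum_s\EE[\omega(X_s)]$.

\medskip
\emph{Step 2: leaving one observation out.} For each $s$, the variable $X_s$ and the controls form an iid sample $z_0,\dots,z_N$, with no ties almost surely. Let $\omega_i$ be the value of $\omega(z_i)$ when the other $N$ points serve as the controls. By exchangeability, $\EE[\omega(X_s)]=(N+1)^{-1}\EE[\sum_i\omega_i]$. It is therefore enough to prove that, for all distinct $z_0,\dots,z_N$,
\begin{equation}\label{eq:det}
\sum_{i=0}^N\omega_i\le\max\{2m,n\}.
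\end{equation}

Call the $m$ largest points \emph{upper} and the $m$ smallest points \emph{lower}. Since $\omega^+$ vanishes up to the $m$-th largest control, only upper points receive a contribution from $\omega^+$. Likewise, only lower points receive one from $\omega^-$. Let $b^*$ be the $(m+1)$-th largest point and $a^*$ the $(m+1)$-th smallest. Define the excess $d_i=z_i-b^*$ for upper points and $d_i=a^*-z_i$ for lower points, and let $\Sigma^+$ and $\Sigma^-$ be the total excess of each group.

When an upper point $i$ is left out, Algorithm \ref{alg:exact} computes $\hU$ with $b=b^*$ and $a=a^*$, where the second equality uses $2m\le N$. Hence
\begin{equation}\label{eq:loo}
S^+=\Sigma^+-d_i,\qquad S^-=\Sigma^-,\qquad y=\max_{j\ne i}d_j.
\end{equation}
The symmetric statement holds for $\hL$ when a lower point is left out.

\medskip
\emph{Step 3: proof of \eqref{eq:det}.} Let $k$ be a point with the largest excess. By symmetry, we may assume that it is an upper point. Put $x=d_k$ and $x'=\max_{j\ne k}d_j\in(0,x]$. When an upper or lower point $i\ne k$ is left out, we have $y=x\ge d_i$. Thus $\omega_i=0$ unless the check is passed, and by \eqref{eq:loo} this requires
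\begin{equation}\label{eq:case}
3x\le\min\{\Sigma^+,\Sigma^-\}.
\end{equation}
If \eqref{eq:case} fails, then $\sum_i\omega_i=\omega_k\le n$.

Suppose now that \eqref{eq:case} holds. A lower point has $\omega_i\le md_i/(\Sigma^--d_i+x)\le md_i/\Sigma^-$, so the lower points contribute at most $m$ in total. For the upper points, write $\Sigma=\Sigma^+$ and $h=x-x'\in[0,x)$. For $i\ne k$,
\[
\omega_i\le\frac{md_i}{\Sigma-d_i+x}\le\frac{md_i}{\Sigma+h}.
\]
We claim that $\omega_k\le mx/(\Sigma-h)$. If the check is passed when $k$ is left out, this follows from \eqref{eq:loo}. If it is not passed, then $3x'>\min\{\Sigma-x,\Sigma^-\}$. Since $\Sigma^-\ge3x\ge3x'$, we must have $3x'>\Sigma-x\ge2x$. This gives $h<x/3$ and $\Sigma-h=\Sigma-x+x'<4x'$, so that
\[
\omega_k\le\frac{mh}{2x'}\le\frac{mx}{6x'}\le\frac{mx}{\Sigma-h}.
\]
The upper points therefore contribute at most
\[
m\left[\frac{x}{\Sigma-h}+\frac{\Sigma-x}{\Sigma+h}\right]=m\left[1-\frac{h(\Sigma-2x-h)}{\Sigma^2-h^2}\right]\le m,
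\]
because $\Sigma\ge3x\ge2x+h$. This proves \eqref{eq:det}, and hence part (i).

\medskip
\emph{Step 4: the limit.} We have $m/N\to\tau/2$. Since $F$ has a finite mean, $y\le2\max_j|X_j|=o_{\PP}(N)$. Choose $x_0$ with $1-F(x_0)=\tau/4$. With probability approaching one, fewer than $m$ controls exceed $x_0$. Then $b\le x_0$, and $S^+/N\ge N^{-1}\sum_j(X_j-x_0)_+$, which converges to a positive constant. The same argument applies to $S^-$, so the check is passed with probability approaching one. On that event, $\hU=\hES^+(m/N)+y/m$, which converges to $\ES^+(\tau/2)$ by Lemma \ref{lem:es}. The argument for $\hL$ is symmetric.\qed

\subsection{Proof of Proposition \ref{prop:bounded}}\label{app:bounded}

Fix an integer $J\ge2$ and $\varepsilon\in(0,1)$. Partition the controls into $g$ blocks of at most $D$ units. Let $Z_1,\dots,Z_g$ be uniform on $(0,1)$, independent of each other and of $V$. Assign the type $\lceil JZ_i\rceil$ to every unit in block $i$, and the type $\lceil JV_s\rceil$ to treated unit $s$. A unit of type $j$ takes the value $K_j$ plus its own independent uniform noise on $(0,1)$, where $0=K_1<\dots<K_J$ are chosen below. This distribution belongs to $\mathcal P_D$, has bounded support, and makes the treated vector independent of the controls.

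For $j\ge2$, let $\mathcal A_j$ be the event that all controls have type below $j$. Given $\mathcal A_j$, the distribution of the controls depends only on $K_1,\dots,K_{j-1}$. Since $\hU$ is finite, we can choose the $K_j$ recursively so that $\PP(\hU<K_j/n\mid\mathcal A_j)\ge1-\varepsilon$. If the highest treated type is $j$, then $\bar X\ge K_j/n$, because all values are nonnegative. Hence
\[
\PP(\bar X>\hU)\ge(1-\varepsilon)\sum_{j=2}^J\PP(\lceil JV^*\rceil=j)\,\PP(\mathcal A_j)\ge(1-\varepsilon)\,\PP\left(V^*>\max_iZ_i+1/J\right).
\]
As $J\to\infty$ and $\varepsilon\to0$, the right-hand side converges to $n\int_{1-1/n}^1v^g\,dv$, which is the stated bound.\qed

\subsection{Proof of Proposition \ref{prop:frontier}(i) and (iii)}\label{app:lower}

\emph{Step 1: a family of distributions in $\mathcal P_D$.} Fix $u\in[0,1)$ and $p\in[0,1)$ with $u+np\le1$, and let $H_K$ be the uniform distribution on $[K,K+1]$. Partition the controls into $g=\lceil G\rceil$ blocks of at most $D$ units. Independently across blocks, the units in a block are iid $H_K$ with probability $p$, and iid $F$ otherwise. With probability $(1-p)^g$ no block draws from $H_K$, and on this event the controls have distribution $\PP_F$.

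Let $u_+,u_-\ge0$ be measurable functions of the controls with $u_++u_-=u$. Let $F_+$, $F_-$, and $F_0$ be the distributions of $Q(Z)$ for $Z$ uniform on $(1-u_+,1)$, $(0,u_-)$, and $(u_-,1-u_+)$, respectively. The first two are needed only when their intervals are nonempty. Given the controls, draw the treated vector from one of four states:
\begin{center}
\begin{tabular}{lll}
\toprule
State & Probability & Treated units\\
\midrule
High & $(1-p)u_+$ & iid $F_+$\\
Low & $(1-p)u_-$ & iid $F_-$\\
Outlier & $np$ & one uniformly chosen unit from $H_K$, the others iid $F_0$\\
Middle & the remainder & iid $F_0$\\
\bottomrule
\end{tabular}
\end{center}
Given the controls, each treated unit has distribution
\[
(1-p)\{u_+F_++u_-F_-+(1-u)F_0\}+pH_K=(1-p)F+pH_K.
\]
This does not depend on the controls, and it equals their marginal distribution. Hence Assumption \ref{as:model} holds. For any value of the controls with $\hU<\infty$, the probability that $\bar X>\hU$ in the outlier state tends to one as $K\to\infty$.

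\medskip
\emph{Step 2: part (iii).} Take $u=0$ and $p=\min\{1/G,1/n\}$, and let $K\to\infty$ with the design fixed. Validity and bounded convergence give
\[
\tau\ge(1-p)^g\,np\,\PP_F(\hU<\infty).
\]
Along the sequence, $np\to\min\{\rho,1\}$ and $\liminf(1-p)^g\ge e^{-1}$. This proves part (iii).

\medskip
\emph{Step 3: choosing the split in part (i).} Let $\mu$ be a median of $F$. The functions $v\mapsto v(\ES^+(v)-\mu)$ and $v\mapsto v(\mu-\ES^-(v))$ are nondecreasing on $(0,1/2]$. It follows that $\ell_F(r\tau^*)\ge\ell_F(\tau^*)/r$ whenever $r>1$ and $r\tau^*\le1/2$. Given $\ell<\ell_F(\tau^*)$, we can therefore find $u'\in(\tau^*,1/2]$ and $\varepsilon>0$ with $\ell_F(u')\ge\ell+2\varepsilon$. Choose an integer $J\ge2$ such that $u=u'(1-1/J)>\tau^*$, and put $v_j=ju'/J$.

On the event $\hU-\hL\le\ell$, let $j$ be the largest index in $\{1,\dots,J-1\}$ with $\hU\le\ES^+(v_j)-\varepsilon$, and let $j=0$ if there is none. Outside this event, let $j=0$. Set $u_+=v_j$ and $u_-=u'-v_{j+1}$, so that $u_++u_-=u$.

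Suppose that $\hU-\hL\le\ell$. If $u_+>0$, then $\hU\le\ES^+(u_+)-\varepsilon$ by construction. If $u_->0$, then $j+1\le J-1$, and the maximality of $j$ gives
\[
\hL\ge\hU-\ell>\ES^+(v_{j+1})-\varepsilon-\ell\ge\ES^-(u_-)+\varepsilon.
\]
The last inequality uses $v_{j+1}+u_-=u'$ and the definition of $\ell_F(u')$. The means of $F_+$ and $F_-$ are $\ES^+(u_+)$ and $\ES^-(u_-)$, and only finitely many splits occur. By the weak law of large numbers, there is a deterministic sequence $\zeta_n\to0$ such that $\bar X\notin[\hL,\hU]$ with conditional probability at least $1-\zeta_n$ in the high and low states.

\medskip
\emph{Step 4: conclusion of part (i).} Let $\lambda=0$ if $\rho\le u$, and $\lambda=1-u/\rho$ otherwise. This is the maximizer in \eqref{eq:psi}. Put $p=\lambda/G$. Then $u+np\to\max\{u,\rho\}<1$, so Step 1 eventually applies. Letting $K\to\infty$ with the design fixed, validity gives
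\[
\tau\ge(1-p)^g\,\PP_F(\hU-\hL\le\ell)\,\{(1-p)u(1-\zeta_n)+np\}.
\]
Taking limits along the sequence, $\limsup\PP_F(\hU-\hL\le\ell)\le\tau/\psi(u,\rho)$. This is less than one, because $\psi(u,\rho)>\psi(\tau^*,\rho)=\tau$.\qed

\subsection{Proof of Proposition \ref{prop:dependent}}\label{app:dependent}

Let $X\sim F$, and let $\mu$ be a median of $F$. Define $q(r)=\PP(|X-\mu|>r)$, $p=q(B)$, and $M=\max_{j\in\mathcal I_0}|X_j-\mu|$. A graph on $N$ vertices with degrees at most $D-1$ contains at least $G$ pairwise nonadjacent vertices, and the corresponding controls are mutually independent. Hence
\begin{equation}\label{eq:none}
\PP(M\le r)\le e^{-Gq(r)}\qquad\text{for all }r\ge0.
\end{equation}
Let $\mathcal E$ be the event in Lemma \ref{lem:band}, which has probability at least $1-16\delta$. Since $1/(\delta^4G)<1/2$, on $\mathcal E$ there are controls on both sides of $\mu$. In particular, $M\le R$ on $\mathcal E$.

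Fix a value of the controls in $\mathcal E\cap\{R\le B\}$. Let $v$ be the value chosen by the algorithm, and let $b=\widehat Q(1-v/\kappa)$, which lies in $[\mu-B,\mu+B]$. Then
\begin{align*}
\EE\left[(\min\{X,\mu+B\}-b)_+\right]&=\int_b^{\mu+B}(1-F(x))\,dx\\
&\le\frac\kappa N\sum_{j\in\mathcal I_0}(X_j-b)_++c=v(U_v-b),
\end{align*}
where we used the identity $\hES^+(v/\kappa)=b+\frac{\kappa}{vN}\sum_j(X_j-b)_+$. Given the controls, each treated unit has distribution $F$. Markov's inequality, applied to the average of $(\min\{X_s,\mu+B\}-b)_+$, shows that the event $\{\bar X>U_v,\ \max_sX_s\le\mu+B\}$ has conditional probability at most $v$. The analogous event in the lower tail has conditional probability at most $u-v$. Since $\mathcal E\cap\{R\le B\}\subseteq\{M\le B\}$, inequality \eqref{eq:none} gives
\begin{equation}\label{eq:ordinary}
\PP\left(\mathcal E,\ R\le B,\ \max_{s\in\mathcal I_1}|X_s-\mu|\le B,\ \bar X\notin[\hL,\hU]\right)\le ue^{-Gp}.
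\end{equation}

In version (a), any other miss on $\mathcal E$ requires that $M\le B$ and that $|X_s-\mu|>B$ for some treated $s$. By Assumption \ref{as:model}(iii) and \eqref{eq:none}, this has probability at most $np\,e^{-Gp}$. The size is therefore at most
\[
e^{-Gp}(u+np)+16\delta\le\psi(u,n/G)+16\delta.
\]

In version (b), the interval contains $[\mu-R,\mu+R]$ on $\mathcal E\cap\{R>B\}$. Thus any miss on $\mathcal E$ that is not counted in \eqref{eq:ordinary} requires $|X_s-\mu|>\max\{B,M\}$ for some treated $s$. The variable $q(|X_s-\mu|)$ is uniform, and $X_s$ is independent of the controls. By \eqref{eq:none}, such a miss has probability at most $n\int_0^pe^{-Gw}\,dw$. The size is therefore at most
\[
ue^{-Gp}+\frac nG\left(1-e^{-Gp}\right)+16\delta\le\max\{u,n/G\}+16\delta.\tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:frontier}(ii)}\label{app:upper}

Take $B=G/\log G$ and $\delta=(\log G)^{-1/8}$. Then $\kappa\to1$ and $c=2(\log G)^{-1/2}\to0$, and eventually $\delta\le1$ and $\delta^4G>2$. The function $\psi$ is continuous, and $\psi(u,\rho)<\tau$ for every $u\in(0,\tau^*)$. Hence there are levels $u_N\to\tau^*$ such that $\psi(u_N,n/G)+16\delta\le\tau$ eventually. We use version (a) of Algorithm \ref{alg:frontier} with these inputs. If $\rho<\tau$, we may instead use version (b) with $u_N=\tau-16\delta$, since eventually $n/G\le u_N$. For the finitely many designs in which these requirements fail, we report $\mathbb R$. By Proposition \ref{prop:dependent}, every interval in the sequence is valid.

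Under \eqref{eq:tail}, $\PP(R>B)\le N\,\PP(|X_j|>B/2)\to0$. Given $\ell>\ell_F(\tau^*)$, choose $v\in(0,\tau^*)$ with $\ES^+(v)-\ES^-(\tau^*-v)<\ell$. Eventually $v<u_N$, and then the reported length is at most $U_v-L_v$ on the event $R\le B$. By Lemma \ref{lem:es}, $U_v-L_v$ converges in probability to $\ES^+(v)-\ES^-(\tau^*-v)$.\qed

\section{Lemmata}

Both lemmas assume parts (i) and (ii) of Assumption \ref{as:model}. For a Borel set $A$, each indicator $\mathbf 1\{X_j\in A\}$ is correlated with at most $D$ of these indicators, including itself. Hence
\begin{equation}\label{eq:var}
\mathbb V\left(\frac1N\sum_{j\in\mathcal I_0}\mathbf 1\{X_j\in A\}\right)\le\frac{\PP(X_j\in A)}{G}.
\end{equation}

\begin{lemma}\label{lem:es}
If $F$ is fixed, $G\to\infty$, and $u_N\to u\in(0,1)$, then $\hES^\pm(u_N)\to\ES^\pm(u)$ in probability.
\end{lemma}
\begin{proof}
We have $\EE|\widehat F(x)-F(x)|\le\min\{G^{-1/2},2F(x),2(1-F(x))\}$, where the first bound comes from \eqref{eq:var}. Since $F$ has a finite mean, dominated convergence gives $\EE\int|\widehat F-F|\to0$. The result follows from the continuity of $\ES^\pm$ and the bound
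\[
u_N\left|\hES^\pm(u_N)-\ES^\pm(u_N)\right|\le\int_0^1|\widehat Q-Q|=\int_{\mathbb R}|\widehat F-F|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:band}
Let $\delta\in(0,1]$ and $\kappa=(1+\delta)^2$. With probability at least $1-16\delta$, the following hold for all $x\in\mathbb R$:
\[
1-F(x)\le\frac\kappa N\sum_{j\in\mathcal I_0}\mathbf 1\{X_j>x\}+\frac1{\delta^4G},\qquad F(x)\le\frac\kappa N\sum_{j\in\mathcal I_0}\mathbf 1\{X_j<x\}+\frac1{\delta^4G}.
\]
\end{lemma}
\begin{proof}
Let $w_k=(1+\delta)^k/(\delta^4G)$ for $k\ge0$. For each $k$ with $w_k<1$, choose $x_k$ with $1-F(x_k)=w_k$. By Chebyshev's inequality and \eqref{eq:var}, the probability that $1-\widehat F(x_k)<w_k/(1+\delta)$ for some such $k$ is at most
\[
\sum_{k\ge0}\frac{(1+\delta)^2}{\delta^2Gw_k}=\delta(1+\delta)^3\le8\delta.
\]
Suppose that this does not occur. The first inequality is trivial if $1-F(x)\le w_0$. Otherwise, $w_k<1-F(x)\le w_{k+1}$ for some $k$ with $w_k<1$. Then $x<x_k$, so $1-\widehat F(x)\ge w_k/(1+\delta)\ge(1-F(x))/\kappa$. The second inequality follows by symmetry.
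\end{proof}

\begin{thebibliography}{99}

\bibitem[Alvarez and Ferman(2020)]{AF} Alvarez, L. A. F. and Ferman, B. (2020). Inference in difference-in-differences with few treated units and spatial correlation. arXiv:2006.16997, revised version.

\bibitem[Alvarez et al.(2025)]{AFW} Alvarez, L., Ferman, B., and W\"uthrich, K. (2025). Inference with few treated units. Working paper.

\bibitem[Bahadur and Savage(1956)]{BS} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122.

\bibitem[Bertanha and Moreira(2020)]{BM} Bertanha, M. and Moreira, M. J. (2020). Impossible inference in econometrics: Theory and applications. \emph{Journal of Econometrics}, 218:247--270.

\bibitem[Blanchet et al.(2020)]{BLLW} Blanchet, J., Lam, H., Liu, Y., and Wang, R. (2020). Convolution bounds on quantile aggregation. arXiv:2007.09320.

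\bibitem[Conley and Taber(2011)]{CT} Conley, T. G. and Taber, C. R. (2011). Inference with ``difference in differences'' with a small number of policy changes. \emph{Review of Economics and Statistics}, 93:113--125.

\bibitem[Embrechts and Puccetti(2006)]{EP} Embrechts, P. and Puccetti, G. (2006). Bounds for functions of dependent risks. \emph{Finance and Stochastics}, 10:341--352.

\bibitem[Ferman and Pinto(2019)]{FP} Ferman, B. and Pinto, C. (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. \emph{Review of Economics and Statistics}, 101:452--467.

\bibitem[Gauthier et al.(2025)]{GBJ} Gauthier, E., Bach, F., and Jordan, M. I. (2025). E-values expand the scope of conformal prediction. Working paper.

\bibitem[Lee et al.(2024)]{LTD} Lee, Y., Tchetgen Tchetgen, E., and Dobriban, E. (2024). Batch predictive inference. Working paper.

\bibitem[Louart and Tan(2026)]{LT} Louart, C. and Tan, S. (2026). Universal concentration for sums under arbitrary dependence. arXiv:2601.03518.

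\bibitem[Luo and Zhou(2024)]{LZ} Luo, R. and Zhou, Z. (2024). Conformalized interval arithmetic with symmetric calibration. arXiv:2408.10939.

\bibitem[MacKinnon and Webb(2020)]{MW} MacKinnon, J. G. and Webb, M. D. (2020). Randomization inference for difference-in-differences with few treated clusters. \emph{Journal of Econometrics}, 218:435--450.

\bibitem[Makarov(1982)]{Makarov} Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and Its Applications}, 26:803--806.

\bibitem[Puccetti and R\"uschendorf(2014)]{PR} Puccetti, G. and R\"uschendorf, L. (2014). Asymptotic equivalence of conservative value-at-risk- and expected shortfall-based capital charges. \emph{Journal of Risk}, 16(3):3--22.

\bibitem[Vovk(2025a)]{VovkE} Vovk, V. (2025a). Conformal e-prediction. \emph{Pattern Recognition}, 166.

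\bibitem[Vovk(2025b)]{VovkR} Vovk, V. (2025b). Randomness, exchangeability, and conformal prediction. Working paper.

\bibitem[Vovk et al.(2005)]{VGS} Vovk, V., Gammerman, A., and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.

\bibitem[Vovk and Wang(2021)]{VW} Vovk, V. and Wang, R. (2021). E-values: Calibration, combination and applications. \emph{Annals of Statistics}, 49:1736--1754.

\bibitem[Wang and Wang(2015)]{WW} Wang, B. and Wang, R. (2015). Extreme negative dependence and risk aggregation. \emph{Journal of Multivariate Analysis}, 136:12--25.

\bibitem[Wang et al.(2013)]{WPY} Wang, R., Peng, L., and Yang, J. (2013). Bounds for the sum of depend
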